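# Log-Linear Learning without a Common Utility Scale: Weighted Potentials, Adaptive Temperatures and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marden and Shamma showed that players who observe only their own actions and payoffs can select the potential maximizers of any exact potential game. Their guarantee needs a common utility scale, and it can fail if one player's payoffs are rescaled by a factor arbitrarily close to one. We remove this requirement. We add one instruction to payoff-based log-linear learning: a player who adopts a trial action lowers her inverse temperature in proportion to her payoff gain. In every finite *weighted* potential game, with weights unknown to all, the stochastically stable action profiles are then exactly the potential maximizers. Updates may be simultaneous and action sets may be constrained. We give an explicit condition on the exploration rate, a finite-time bound, and a parameter-free version whose empirical frequencies converge almost surely. The new rule uses memory that grows as the noise vanishes, and we prove that some growth is unavoidable: no uncoupled rule with bounded memory has this selection property, even for three players with two actions each. The analysis replaces resistance trees by a regret bound on entropy production.

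## 1 Introduction

Learning rules for games serve both as models of behavior and as control laws for multi-agent systems. In the second role, a designer aligns the agents' utilities with a global objective so that the objective becomes a potential function. Since a potential game may have many poor equilibria, the designer then wants a rule that selects the maximizers of the potential.

Log-linear learning [3] is the standard such rule. Marden and Shamma [11] identified four requirements behind its classical analysis:

(i) The game has an exact potential.

(ii) Only one player revises in each period.

(iii) Every action is always available.

(iv) A revising player knows the payoffs of actions she did not play.

They relaxed (ii), (iii) and (iv). In particular, their Theorem 6.1 selects the potential maximizers using realized payoffs alone. That theorem retains (i).

Requirement (i) includes an interpersonal comparison, since a unit of potential must be worth the same to every player. It fails when agents read their payoffs from sensors with different gains. It is also not invariant under the choice of each player's von Neumann–Morgenstern scale. Allowing such rescalings gives the *weighted* potential games of Monderer and Shapley [13]. If the weights were known, each player could divide hers out. The difficulty is that her own payoffs do not reveal it.

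Alós-Ferrer and Netzer [1] showed that log-linear learning can miss the potential maximizers outside exact potential games. The closest positive results are those of Okada and Tercieux [14]. They select local potential maximizers under supermodularity conditions, and they accommodate arbitrary positive weights in $2\times2$ games through a modified, "relative" log-linear dynamic. Approximate selection holds in games close to an exact potential game [4], and finite-time bounds are available for exact potential games under one-at-a-time revisions [10]. The payoff-based rules of [12, 15] apply to broad classes of games, but they select by the sum of payoffs, which itself depends on the players' scales. To our knowledge, no payoff-based rule was known to select the potential maximizers in all weighted potential games.

Our main contribution is such a rule. Theorem 4.1 extends Theorem 6.1 of [11] to all finite weighted potential games, relaxes (i)–(iv) together, and contains that theorem as a special case. It needs no genericity or interdependence assumption. Theorem 4.2 is a finite-time version, and Corollary 4.1 removes all tuning. Theorem 5.1 shows that no uncoupled rule with bounded memory, a class that includes the payoff-based rules of [11, 12, 15], can achieve this extension.

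Two observations drive the analysis. First, our temperature update is online gradient descent, so the regret bound of Zinkevich [18] forces the entropy production of play [16] to be small. Play is therefore nearly reversible. Second, near reversibility alone implies selection, as one sees by letting the players move to a maximizer in order from hottest to coldest. Physically, each player acts as a finite heat reservoir, an idea familiar from the demon algorithm of Creutz [5].

Section 2 fixes notation. Section 3 recalls the payoff-based rule of [11] and derives a selection criterion for unequal temperatures. Section 4 presents the new rule and proves the main theorem. Section 5 proves the impossibility result, and Section 6 concludes.

## 2 Setup

The players are $\mathcal I=\{1,\dots,n\}$. Player $i$ has a finite action set $\mathcal A_i$ and a utility function $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Let $M=|\mathcal A|$, and fix $R\ge1$ such that $|U_i(a)-U_i(a')|\le R$ for all $i,a,a'$. The total variation distance between distributions on $\mathcal A$ is $\|\mu-\nu\|=\sum_a(\mu(a)-\nu(a))^+$.

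### 2.1 Classes of Games

A game is a *weighted potential game* if there are weights $w_i>0$ and a function $\phi:\mathcal A\to\mathbb R$ such that

$$U_i(a_i',a_{-i})-U_i(a_i,a_{-i})=w_i\big(\phi(a_i',a_{-i})-\phi(a_i,a_{-i})\big)$$

for all $i,a_i,a_i',a_{-i}$. We scale $\phi$ so that $\min_i w_i=1$, and write $W=\max_i w_i$. The *exact* potential games are the case $W=1$.

Let $\phi^*=\max\phi$, let $\mathcal A^*$ be the set of maximizers, and let $\operatorname{osc}\phi=\max\phi-\min\phi$. Changing one coordinate at a time shows that $\operatorname{osc}\phi\le nR$. Define

$$\Gamma=\min\{nR,\;W\operatorname{osc}\phi\}.$$

### 2.2 Constrained Action Sets

A player who has just played $a_i$ must choose her next action from a set $C_i(a_i)\subseteq\mathcal A_i$ containing $a_i$. Throughout, we impose the two conditions of [11, Section 5].

**Assumption 2.1** *For every player $i$, we have $a_i'\in C_i(a_i)$ if and only if $a_i\in C_i(a_i')$, and every action can be reached from every other by a sequence of permitted steps.*

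Let $c(a)=\prod_i|C_i(a_i)|$, so that $1\le c(a)\le M$, and let $c(\mathcal A^*)=\sum_{a\in\mathcal A^*}c(a)$. The limiting distribution in our results is

$$\pi^*(a)=\begin{cases}c(a)/c(\mathcal A^*)&a\in\mathcal A^*,\\0&a\notin\mathcal A^*.\end{cases}$$

For complete action sets, meaning $C_i\equiv\mathcal A_i$, this is the uniform distribution on $\mathcal A^*$.

## 3 Payoff-Based Log-Linear Learning

We first describe the rule of [11], allowing constrained action sets and an individual inverse temperature $\beta_i(t)$ for each player. Let $\sigma(u)=1/(1+e^{-u})$, and let $\omega\in(0,1)$ be the exploration rate. A flag $x_i(t)\in\{0,1\}$ records whether player $i$ experiments in period $t$. The players act simultaneously and randomize independently.

- If $x_i(t)=0$, then with probability $\omega$ player $i$ draws $a_i(t+1)$ uniformly from $C_i(a_i(t))$ and sets $x_i(t+1)=1$. Otherwise $a_i(t+1)=a_i(t)$ and $x_i(t+1)=0$.
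- If $x_i(t)=1$, she computes $d_i(t)=U_i(a(t))-U_i(a(t-1))$. With probability $\sigma(\beta_i(t)d_i(t))$ she *accepts* the trial, and $a_i(t+1)=a_i(t)$. Otherwise $a_i(t+1)=a_i(t-1)$. In both cases $x_i(t+1)=0$.

Theorem 6.1 of [11] concerns exact potential games with complete action sets, $\beta_i(t)\equiv1/\tau$ and $\omega=e^{-m/\tau}$. It states that, for large $m$, the limit of the stationary distribution as $\tau\to0$ is supported exactly on the potential maximizers.

### 3.1 Background on Flows and Heat

Fix $0<\underline\beta\le\overline\beta$. For the rest of this section, $\beta\in[\underline\beta,\overline\beta]^n$ is an arbitrary fixed vector.

A *move* of player $i$ is an ordered pair $(a,a')$ with $a'_{-i}=a_{-i}$ and $a_i'\in C_i(a_i)\setminus\{a_i\}$. The reverse of a move is a move. Sums over $a'$ below range over the moves from $a$. For a move of player $i$, put

$$\ell_\beta(a,a')=\beta_i\big(U_i(a')-U_i(a)\big),\qquad r_\beta(a,a')=\frac{\sigma(\ell_\beta(a,a'))}{|C_i(a_i)|}.$$

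Since $\sigma(u)=e^u\sigma(-u)$ and $c(a)/|C_i(a_i)|=c(a')/|C_i(a_i')|\ge1$, we have

$$c(a)r_\beta(a,a')=e^{\ell_\beta(a,a')}c(a')r_\beta(a',a),\qquad c(a)r_\beta(a,a')\ge\tfrac12\min\{1,e^{\ell_\beta(a,a')}\}.\tag{1}$$

Let $q_\beta(a)=\sum_{a'}r_\beta(a,a')\ell_\beta(a,a')$. Then

$$\sum_{a'}r_\beta(a,a')\le n,\qquad|q_\beta(a)|\le n\overline\beta R.\tag{2}$$

The functions $\sigma(u)$ and $u\sigma(u)$ have derivatives bounded in absolute value by $1/4$ and $2$, respectively. Hence

$$\sum_{a'}|r_\beta(a,a')-r_{\beta'}(a,a')|\le\tfrac R4\|\beta-\beta'\|_1,\qquad|q_\beta(a)-q_{\beta'}(a)|\le2R\|\beta-\beta'\|_1.\tag{3}$$

A distribution $\mu$ on $\mathcal A$ induces the *flow* $F_{\beta,\mu}(a,a')=\mu(a)r_\beta(a,a')$. Its *heat* and its *irreversibility* are

$$Q(\beta,\mu)=\sum_a\mu(a)q_\beta(a),\qquad\mathcal E(\beta,\mu)=\sum_{\{a,a'\}}\Big(\sqrt{F_{\beta,\mu}(a,a')}-\sqrt{F_{\beta,\mu}(a',a)}\Big)^2,$$

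where the last sum has one term for each pair of opposite moves. The *imbalance* of any function $F$ on moves is

$$D(F)=\sum_a\Big|\sum_{a'}\big(F(a,a')-F(a',a)\big)\Big|.$$

This is a seminorm, and $D(F)\le2\|F\|_1$. Finally, put

$$G=\sum_{a\notin\mathcal A^*}c(a)\,e^{-\underline\beta(\phi^*-\phi(a))},$$

which tends to zero as $\underline\beta\to\infty$.

### 3.2 A Selection Criterion for Unequal Temperatures

We show that a distribution with little heat and little imbalance is close to $\pi^*$. Two lemmas prepare the proof. When the products $\beta_iw_i$ differ, the sum of $\ell_\beta$ along a path depends on more than its endpoints. The first lemma finds a favorable path.

**Lemma 3.1** *For any $a\in\mathcal A$ and $a^*\in\mathcal A^*$ there is a path of moves $a=a^0\to\dots\to a^k=a^*$, with no repeated profile, whose partial sums $S_j=\sum_{l=1}^j\ell_\beta(a^{l-1},a^l)$ satisfy*

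$$S_k\ge\underline\beta\big(\phi^*-\phi(a)\big)\qquad\text{and}\qquad S_j\ge-\overline\beta\,\Gamma\quad(0\le j\le k).$$

*Proof:* The case $a=a^*$ is trivial. Otherwise, let the players take turns in nondecreasing order of $\beta_iw_i$. On her turn, player $i$ follows a shortest permitted sequence from $a_i$ to $a_i^*$. No profile is repeated.

Let $\theta_l$ be the value of $\beta_iw_i$ for the player who makes step $l$, and set $\theta_0=0$. Then $\underline\beta\le\theta_1\le\dots\le\theta_k\le\overline\beta W$. Summation by parts gives

$$S_j=\sum_{l=1}^j\theta_l\big(\phi(a^l)-\phi(a^{l-1})\big)=\sum_{l=1}^j(\theta_l-\theta_{l-1})\big(\phi(a^j)-\phi(a^{l-1})\big).$$

For $j=k$, every term on the right is nonnegative, and the first is at least $\underline\beta(\phi^*-\phi(a))$. For any $j$, the right side is at least $-\overline\beta W\operatorname{osc}\phi$. Also, the steps of player $i$ are consecutive, so their contribution to $S_j$ telescopes to $\beta_i$ times a difference of two values of $U_i$. Hence $S_j\ge-n\overline\beta R$ as well. □

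The second lemma uses a path estimate of the kind that is standard in simulated annealing [9].

**Lemma 3.2** *Every distribution $\mu$ on $\mathcal A$ satisfies*

$$\|\mu-\pi^*\|\le G+\sqrt{8M^3e^{\overline\beta\Gamma}\,\mathcal E(\beta,\mu)}.$$

*Proof:* Write $F=F_{\beta,\mu}$ and $h(a)=\sqrt{\mu(a)/c(a)}$. Let $a^*$ minimize $h$ over $\mathcal A^*$, so that $h(a^*)^2\le1/c(\mathcal A^*)$. Fix $a$, take the path of Lemma 3.1, and set $v_j=h(a^j)e^{-S_j/2}$. By the identity in (1),

$$\Big(\sqrt{F(a^{j-1},a^j)}-\sqrt{F(a^j,a^{j-1})}\Big)^2=c(a^{j-1})\,r_\beta(a^{j-1},a^j)\,e^{S_{j-1}}\,(v_{j-1}-v_j)^2.$$

By the inequality in (1), the coefficient of $(v_{j-1}-v_j)^2$ is at least $\frac12\min\{e^{S_{j-1}},e^{S_j}\}\ge\frac12e^{-\overline\beta\Gamma}$. The path has fewer than $M$ steps and uses each pair of opposite moves at most once. The Cauchy–Schwarz inequality therefore gives

$$|v_0-v_k|\le\zeta:=\sqrt{2Me^{\overline\beta\Gamma}\mathcal E(\beta,\mu)}.$$

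It follows that $v_0^2\le v_k^2+2\zeta v_0$. Multiplying by $c(a)$ and using the lower bound on $S_k$, we obtain

$$\mu(a)\le\frac{c(a)}{c(\mathcal A^*)}e^{-\underline\beta(\phi^*-\phi(a))}+2\zeta\sqrt{c(a)\mu(a)}.$$

The first term equals $\pi^*(a)$ on $\mathcal A^*$, and its sum outside $\mathcal A^*$ is at most $G$. Since $\sum_a\sqrt{c(a)\mu(a)}\le(\sum_ac(a))^{1/2}\le M$, we conclude that $\|\mu-\pi^*\|\le G+2M\zeta$. □

**Proposition 3.1** *Let $\mu$ be a distribution on $\mathcal A$, let $\omega\in(0,1)$, and put $L=\log(M^2/\omega)$. The quantity*

$$X(\beta,\mu)=Q(\beta,\mu)+L\,D(F_{\beta,\mu})+2n\omega(\overline\beta R+L)$$

*is nonnegative, and*

$$\|\mu-\pi^*\|\le G+\omega+\sqrt{2M^3e^{\overline\beta\Gamma}X(\beta,\mu)}.$$

*Proof:* Let $\mu'(a)=(1-\omega)\mu(a)+\omega/M$ and $F'=F_{\beta,\mu'}$. The function $\psi(a)=\log(\mu'(a)/c(a))$ takes values in $[-L,0]$. By (1),

$$\log\frac{F'(a,a')}{F'(a',a)}=\ell_\beta(a,a')+\psi(a)-\psi(a').$$

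For $u,v>0$ we have $4(\sqrt u-\sqrt v)^2\le(u-v)\log(u/v)$, by Cauchy–Schwarz applied to $\int_v^ut^{-1/2}dt$. Summing over pairs of opposite moves gives

$$4\mathcal E(\beta,\mu')\le\sum_{(a,a')}F'(a,a')\log\frac{F'(a,a')}{F'(a',a)}\le Q(\beta,\mu')+L\,D(F').$$

The middle expression is the entropy production of [16]. By (2),

$$Q(\beta,\mu')\le Q(\beta,\mu)+2\omega n\overline\beta R,\qquad D(F')\le D(F_{\beta,\mu})+2\omega n.$$

Thus $0\le4\mathcal E(\beta,\mu')\le X(\beta,\mu)$. Apply Lemma 3.2 to $\mu'$ and use $\|\mu-\mu'\|\le\omega$. □

## 4 Revisiting Exactness

### 4.1 A Counterexample

The failure observed in [1] also affects the payoff-based rule, however close the weights are to one. Fix $\delta>0$. Consider two players with complete action sets, $U_1=\phi$ and $U_2=(1+2\delta)\phi$, where $\phi$ is given by

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $1+\delta$ | $-2\delta$ |
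| $a_1=1$ | $0$ | $1$ |

The unique potential maximizer is $(0,0)$. Let $\beta_i\equiv1/\tau$ and $\omega=e^{-m/\tau}$, with $m>1+\delta$.

By [11, Claim 6.1], this is a regular perturbed process whose unperturbed recurrent classes correspond to the four profiles. Each experiment has resistance $m$, and accepting a loss has resistance equal to that loss. By [17, Theorem 4], the stochastically stable profiles are the roots of the spanning trees of least total resistance on these four classes.

The tree with edges $(0,0)\to(1,0)$, $(1,0)\to(1,1)$ and $(0,1)\to(1,1)$ has resistance $3m+1+\delta$. A tree with any other root has an edge leaving $(1,1)$. That edge requires either two experiments, or one experiment and an accepted loss of $1+2\delta$. Such a tree has resistance at least $3m+\min\{m,1+2\delta\}$, which is larger. Hence the only stochastically stable profile is $(1,1)$.

### 4.2 Self-Calibrating Log-Linear Learning

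In the example, player 2 is effectively colder than player 1. Play tends to circulate in the direction $(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)$, along which player 1's own moves are losses and player 2's own moves are gains. Each player can see this in her own payoffs. The natural correction is for net gainers to warm up and for net losers to cool down.

Define the *realized gain* $g_i(t)$ to be $d_i(t)$ if player $i$ experiments in period $t$ and accepts, and $0$ otherwise. *Self-calibrating log-linear learning* is the rule of Section 3 together with the update

$$\beta_i(t+1)=\Pi\big(\beta_i(t)-\omega^2g_i(t)\big),\tag{4}$$

where $\Pi$ is the projection onto $[\underline\beta,\overline\beta]$. A player still uses only her own actions and payoffs.

The rule also has a finite version. Keep $\beta_i$ on a finite grid in $[\underline\beta,\overline\beta]$ that contains both endpoints and has mesh at most $\omega^2$. Whenever (4) falls between two grid points, round it to one of them at random, without bias. All results below hold for both versions.

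The state $z(t)=[a(t-1),a(t),x(t),\beta(t)]$ is a Feller Markov chain on a compact space, so it has a stationary distribution. We do not need uniqueness. We will show that the law of the action profile under *every* stationary distribution has the same limit as $\tau\to0$. The *stochastically stable* profiles are the support of this limit.

**Theorem 4.1** *Consider any finite weighted potential game whose action constraints satisfy Assumption 2.1. Let all players use self-calibrating log-linear learning with*

$$\underline\beta=1/\sqrt\tau,\qquad\overline\beta=1/\tau,\qquad\omega=e^{-m/\tau},\qquad m>\Gamma.$$

*As $\tau\to0$, the law of the action profile under any stationary distribution converges to $\pi^*$. In particular, the stochastically stable profiles are exactly the potential maximizers.*

*The same holds for any lower limit $\underline\beta(\tau)\to\infty$ such that $W\underline\beta(\tau)\le1/\tau$ for all small $\tau$.*

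The parameters require no information about the weights. For payoffs in $[0,1]$, every $m>n$ works.

If $W=1$, we may take $\underline\beta=\overline\beta=1/\tau$, and then (4) has no effect. This case is Theorem 6.1 of [11], extended to constrained action sets and with the explicit condition $m>\operatorname{osc}\phi$.

Theorem 4.1 will follow from a finite-time estimate. Let

$$\bar\mu_T(a)=\frac1T\sum_{t=0}^{T-1}\Pr[a(t)=a].$$

**Theorem 4.2** *Consider a game as in Theorem 4.1. Let all players use self-calibrating log-linear learning with $\overline\beta\ge\max\{1,W\underline\beta\}$ and $\omega\le1/(2n)$. For every initial state and every integer $T\ge\overline\beta\,\omega^{-4}$,*

$$\|\bar\mu_T-\pi^*\|\le G+11R\,(nM)^{3/2}\sqrt{\Big(\overline\beta+\log\frac{M^2}{\omega}\Big)\,\omega\,e^{\overline\beta\Gamma}}.\tag{5}$$

### 4.3 Proof of Theorems 4.1 and 4.2

We divide time into blocks over which the temperatures barely change, and apply Proposition 3.1 to each block.

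Define the *baseline* profile $b(t)$ by $b_i(t)=a_i(t)$ if $x_i(t)=0$, and $b_i(t)=a_i(t-1)$ if $x_i(t)=1$. There are three kinds of period.

- Period $t$ is *quiet* if no player experiments in it.
- Period $t\ge1$ is *clean* if $t-1$ is quiet and exactly one player experiments in $t$.
- Period $t\ge1$ is *spoiled* if it is neither quiet nor clean.

In a quiet period, $b(t+1)=b(t)$, $g(t)=0$ and $\beta(t+1)=\beta(t)$. In a clean period with experimenter $i$, we have $b(t)=a(t-1)$, and there are two cases. Either $b(t+1)=b(t)$ and $g(t)=0$, or $(b(t),b(t+1))$ is a move of player $i$ and $g_i(t)=U_i(b(t+1))-U_i(b(t))$. In the second case we say that period $t$ *executes* this move. Consequently,

$$\sum_i\frac{g_i(t)}{w_i}=\phi(b(t+1))-\phi(b(t))\qquad\text{if $t$ is quiet or clean.}\tag{6}$$

Write $\Pr_t$ and $\mathbb E_t$ for probability and expectation given $z(0),\dots,z(t)$. Let $p=\omega(1-\omega)^{n-1}\ge\omega/2$. The definition of the rule gives $\Pr_t[x_i(t+1)=1]\le\omega$, and

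$$\Pr\nolimits_t[\,t+1\text{ executes }(a,a')\,]=p\,\mathbf 1\{t\text{ quiet},\,a(t)=a\}\,r_{\beta(t)}(a,a').\tag{7}$$

Let $N=\lceil\omega^{-2}\rceil$, so that $1/\omega\le N\omega\le2/\omega$. For the block $B_s=\{s,\dots,s+N-1\}$, define the random distribution

$$\mu_s(a)=\frac1N\sum_{t\in B_s}\Pr\nolimits_s[a(t)=a].$$

**Claim 4.1** *For every $s\ge0$:*

*(a) $\mathbb E_s\,\#\{t\in B_s:t\text{ is not quiet}\}\le2n\omega N$;*

*(b) $\mathbb E_s\,\#\{t\in B_s:t+1\text{ is spoiled}\}\le3n^2\omega^2N$;*

*(c) $\mathbb E_s\|\beta(t)-\beta(s)\|_1\le8nR\omega$ for all $t\in B_s$.*

*Proof:* The conditional expected number of experiments in $B_s$ is at most $n(1+\omega N)\le2n\omega N$. This proves (a). Each experiment changes one coordinate of $\beta$ by at most $2\omega^2R$, including rounding. The left side of (c) is therefore at most $4nR\omega^3N\le8nR\omega$.

A spoiled period requires either an experiment following a period that is not quiet, or two simultaneous experiments. Thus

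$$\Pr\nolimits_t[t+1\text{ is spoiled}]\le n\omega\,\mathbf 1\{t\text{ is not quiet}\}+n^2\omega^2/2.$$

Summing over the block and using (a) proves (b). □

**Claim 4.2** *For every $s\ge0$, $\;D(F_{\beta(s),\mu_s})\le24n^2R^2\omega$.*

*Proof:* Define

$$J(a,a')=\frac1{Np}\,\mathbb E_s\,\#\{t\in B_s:t+1\text{ executes }(a,a')\}.$$

By (7),

$$J(a,a')=\frac1N\sum_{t\in B_s}\mathbb E_s\big[\mathbf 1\{t\text{ quiet},\,a(t)=a\}\,r_{\beta(t)}(a,a')\big].$$

Dropping the condition that $t$ is quiet and replacing $\beta(t)$ by $\beta(s)$ turns this into $F_{\beta(s),\mu_s}(a,a')$. By (2), (3) and Claim 4.1,

$$\|J-F_{\beta(s),\mu_s}\|_1\le n\cdot2n\omega+\tfrac R4\cdot8nR\omega\le4n^2R^2\omega.$$

Let $\mathbf e_a$ be the unit vector of $a$ in $\mathbb R^{\mathcal A}$. The sum $\sum_{t\in B_s}(\mathbf e_{b(t+1)}-\mathbf e_{b(t+2)})$ telescopes, so its $1$-norm is at most $2$. A term is nonzero only if $t+1$ executes a move or is spoiled, and each term has norm at most $2$. The conditional expectation of the sum over executed moves has norm exactly $Np\,D(J)$. By Claim 4.1(b),

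$$D(J)\le\frac{2+6n^2\omega^2N}{Np}\le4\omega+12n^2\omega\le16n^2\omega.$$

Finally, $D(F_{\beta(s),\mu_s})\le D(J)+2\|J-F_{\beta(s),\mu_s}\|_1$. □

The next claim is the only step that uses the direction of the update (4).

**Claim 4.3** *Let $T'=KN$, where $K$ is an integer and $T'\ge\overline\beta\omega^{-4}/2$. Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,Q\big(\beta(kN),\mu_{kN}\big)\le34\,n^3R^2\,\overline\beta\,\omega.$$

*Proof:* Let $Y(t)=\sum_i\beta_i(t)g_i(t)$ if $t$ is clean, and $Y(t)=0$ otherwise. By (7),

$$\mathbb E_tY(t+1)=p\,\mathbf 1\{t\text{ quiet}\}\,q_{\beta(t)}(a(t)).$$

Hence, by (2), (3) and Claim 4.1,

$$Q(\beta(s),\mu_s)\le\frac1{Np}\sum_{t\in B_s}\mathbb E_sY(t+1)+2n^2\overline\beta R\omega+16nR^2\omega.$$

The last two terms total at most $18n^3R^2\overline\beta\omega$. It therefore suffices to prove

$$\frac1{T'p}\sum_{t=1}^{T'}\mathbb E\,Y(t)\le16\,n^3R^2\overline\beta\omega.\tag{8}$$

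We apply the regret argument of [18] with the comparison point $\beta_i^\circ=\overline\beta/w_i$. This point lies in $[\underline\beta,\overline\beta]$ because $1\le w_i\le W\le\overline\beta/\underline\beta$. The projection in (4) does not increase the distance to $\beta_i^\circ$. Rounding is unbiased and adds variance at most $\omega^4x_i(t)/4$. Therefore

$$\mathbb E(\beta_i(t+1)-\beta_i^\circ)^2\le\mathbb E\Big[(\beta_i(t)-\beta_i^\circ)^2-2\omega^2(\beta_i(t)-\beta_i^\circ)g_i(t)+2\omega^4R^2x_i(t)\Big].$$

Sum over $i$ and $1\le t\le T'$, and use $\mathbb E\,x_i(t)\le\omega$. This gives

$$\mathbb E\sum_{t=1}^{T'}\sum_i(\beta_i(t)-\beta_i^\circ)g_i(t)\le\frac{n\overline\beta^2}{2\omega^2}+nR^2\omega^3T'.\tag{9}$$

Next, for every $t\ge1$,

$$Y(t)\le\sum_i(\beta_i(t)-\beta_i^\circ)g_i(t)+\overline\beta\big(\phi(b(t+1))-\phi(b(t))\big)+2n\overline\beta R\,\mathbf 1\{t\text{ spoiled}\}.$$

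In quiet and clean periods this is an equality, by (6). In spoiled periods $Y(t)=0$, and each of the first two terms on the right is at least $-n\overline\beta R$.

When we sum over $t$, the potential differences telescope. By (9) and Claim 4.1(b),

$$\sum_{t=1}^{T'}\mathbb E\,Y(t)\le\frac{n\overline\beta^2}{2\omega^2}+nR^2\omega^3T'+n\overline\beta R+6n^3\overline\beta R\omega^2T'.$$

Divide by $T'p\ge T'\omega/2$ and use $T'\ge\overline\beta\omega^{-4}/2$. The left side of (8) is then at most

$$2n\overline\beta\omega+2nR^2\omega^2+4nR\omega^3+12n^3\overline\beta R\omega.$$

Since $\omega\le1/2$ and $\overline\beta,R\ge1$, this proves (8). □

*Proof of Theorem 4.2:* Let $K=\lfloor T/N\rfloor$ and $T'=KN$. Since $N/T\le2\omega^2\le\omega\le1/2$, we have $T'\ge T/2$ and $\|\bar\mu_T-\bar\mu_{T'}\|\le\omega$. With $L=\log(M^2/\omega)$, Claims 4.2 and 4.3 give

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,X\big(\beta(kN),\mu_{kN}\big)\le36\,n^3R^2(\overline\beta+L)\,\omega.$$

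Now $\bar\mu_{T'}=\frac1K\sum_k\mathbb E\,\mu_{kN}$. Apply Proposition 3.1 to each pair $(\beta(kN),\mu_{kN})$. By convexity of the distance and concavity of the square root,

$$\|\bar\mu_T-\pi^*\|\le G+2\omega+\sqrt{72}\,R\,(nM)^{3/2}\sqrt{(\overline\beta+L)\,\omega\,e^{\overline\beta\Gamma}}.$$

Since $\omega\le\sqrt\omega$ and $2+\sqrt{72}<11$, this implies (5). □

*Proof of Theorem 4.1:* The hypotheses of Theorem 4.2 hold for all small $\tau$. By convexity, (5) also holds for a random initial state. If that state is drawn from a stationary distribution, then $\bar\mu_T$ is the stationary law of the action profile for every $T$. The right side of (5) tends to zero, because $\underline\beta\to\infty$, $\;\overline\beta+L=O(1/\tau)$, and $\omega e^{\overline\beta\Gamma}=e^{-(m-\Gamma)/\tau}$. □

### 4.4 Additional Comments

If an upper bound $W'\ge W$ is known, one may take $\underline\beta=1/(W'\tau)$. The error in (5) is then exponentially small in $1/\tau$ after $\lceil\tau^{-1}e^{4m/\tau}\rceil$ periods. For a fixed game, the time needed to make $\|\bar\mu_T-\pi^*\|\le\epsilon$ is therefore polynomial in $1/\epsilon$.

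If nothing is known about the game, the players can follow a fixed schedule of stages $k=2,3,\dots$. Stage $k$ uses

$$\underline\beta=k,\qquad\overline\beta=k^2,\qquad\omega=e^{-k^3},$$

and starts with $\beta_i=k$. With $T_k=\lceil k^2e^{4k^3}\rceil$, it consists of $k^2T_{k+1}$ consecutive windows of length $T_k$.

**Corollary 4.1** *Under this single schedule, in every finite weighted potential game satisfying Assumption 2.1, the empirical distribution of play converges almost surely to $\pi^*$.*

*Proof:* Fix a profile $a$. Let window $j$ have length $l_j$, put $t_j=l_1+\dots+l_j$, and let $V_j$ count the visits to $a$ in that window. Let $\hat V_j$ be the expectation of $V_j$ given the history through the window's first period.

For large $k$, Theorem 4.2 applies to every window of stage $k$. Its bound tends to zero as $k\to\infty$, uniformly in the initial state. Hence $\hat V_j/l_j\to\pi^*(a)$.

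The $h$-th window of stage $k+1$ satisfies $l_j/t_j\le1/(k^2+h)$. Thus $\sum_j(l_j/t_j)^2<\infty$. The martingale $\sum_j(V_j-\hat V_j)/t_j$ is therefore bounded in $L^2$ and converges almost surely. By Kronecker's lemma, $t_j^{-1}\sum_{j'\le j}(V_{j'}-\hat V_{j'})\to0$ almost surely. This gives convergence at the ends of windows, and $l_j/t_j\to0$ extends it to all times. □

Theorem 4.1 has no analogue for ordinal potential games, where the payoffs do not determine the set of maximizers. In Section 4.1, raising $\phi(1,1)$ to $2+\delta$ gives another ordinal potential for the same game, with a different maximizer.

## 5 Revisiting Bounded Memory

The finite version of our rule needs $O(1/\tau)$ bits to store $\beta_i$. In contrast, the rule of [11] has a number of states that does not depend on $\tau$. Could a rule of that kind handle weighted potential games? We show that it cannot, even if each player knows her entire utility function and sees everyone's internal state.

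Take three players with complete action sets $\mathcal A_i=\{0,1\}$. We use "uncoupled" in the sense of [8].

**Definition 5.1** *In an uncoupled rule with $s$ memory states, player $i$ has a local state in $Z_i=\mathcal A_i\times\{1,\dots,s\}$, whose first component is her action. Given the joint state $z\in Z=Z_1\times Z_2\times Z_3$, the players draw their next local states independently. Player $i$ uses a distribution $p_i(\cdot\mid z;U_i)$, which is an arbitrary function of $z$ and $U_i$.*

Each $U_i$ takes at most eight values. The definition therefore covers every time-homogeneous payoff-based rule that stores a bounded number of actions, observed payoffs and flags.

**Theorem 5.1** *For every $s$ there are $\delta>0$ and a finite family of three-player, two-action weighted potential games, each with $W\le2$ and a unique potential maximizer, with the following property. Every uncoupled rule with $s$ memory states has, in some game of the family, a stationary distribution under which the maximizer is played with probability at most $1-\delta$.*

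Suppose the rules are indexed by $\tau$ in any way, with $s$ fixed. Since the family is finite, one game exhibits this failure along a sequence $\tau\to0$. So the conclusion of Theorem 4.1 is unattainable with bounded memory.

The proof needs a counting lemma. Bounds of this form are due to Basit, Chernikov, Starchenko, Tao and Tran [2, Theorem 2.17], and we include a short proof of the case we use.

**Lemma 5.1** *Let $P$ and $\Lambda$ be disjoint finite sets with $V=|P|+|\Lambda|\ge2$. Suppose*

$$E=\{(\xi,\eta)\in P\times\Lambda:\ f_j(\xi)\le h_j(\eta)\text{ for }j=1,\dots,d\}$$

*for some real functions $f_j,h_j$. If $E$ contains no product of two sets of size two, then $|E|\le V\lceil\log_2V\rceil^d$.*

*Proof:* For each $j$, rank the elements of $P\cup\Lambda$ by their $f_j$ or $h_j$ values, placing elements of $P$ first in ties. Write the ranks as distinct binary strings of length $\lceil\log_2V\rceil$. Then $f_j(\xi)\le h_j(\eta)$ exactly when $\xi$ has a $0$ and $\eta$ has a $1$ at the first position where their strings differ.

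Fix one position for each $j$. Retain the elements of $P$ that have $0$ at all these positions, and the elements of $\Lambda$ that have $1$ at all of them. Group the retained elements by their $d$ prefixes before these positions.

Within a group, every pair $(\xi,\eta)$ belongs to $E$. One side of the group therefore has at most one element, so the group contains no more pairs than elements. Each choice of positions thus accounts for at most $V$ pairs. Every pair in $E$ arises from one of the $\lceil\log_2V\rceil^d$ choices. □

*Proof of Theorem 5.1:* Let $\Theta$ be the number of rooted spanning trees on $Z$, with edges directed toward the root. It depends only on $s$. Put $\delta=1/\Theta$, and choose an integer $K$ so large that

$$K^4>\Theta^2\cdot3K^3\lceil\log_2(3K^3)\rceil^{2\Theta}.\tag{10}$$

*The games.* We use the point–line configuration of Elekes [6]. Writing $[K]=\{1,\dots,K\}$, take a set of points $P=[K]\times[2K^2]$ and a separate set of lines $\Lambda=[K]\times[K^2]$. A point $\xi$ is *incident* to a line $\eta$ if $\xi_2=\eta_1\xi_1+\eta_2$. There are $K^4$ incident pairs, $|P|+|\Lambda|=3K^3$, and two distinct lines share at most one point.

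For $\xi\in P$, $\eta\in\Lambda$ and a sign $\pm$, set

$$u=\frac{\xi_1}{4K},\qquad v=\frac12-u+\frac{\xi_2}{8K^2},\qquad\lambda=1-\frac{\eta_1}{2K},\qquad\kappa=\frac12+\frac{\eta_2\mp\frac12}{8K^2}.$$

Let $\mathcal G^\pm(\xi,\eta)$ be the game

$$U_1=a_1(a_2-1+u),\qquad U_2=a_2(\lambda a_1+a_3-\kappa),\qquad U_3=a_3(a_2-1+v).$$

It has the weighted potential $\phi=\lambda U_1+U_3-\kappa a_2$, with weights $(1/\lambda,1,1)$ in $[1,2]$.

Since $u,v\in(0,1)$, the unique maximizer of $\phi$ subject to $a_2=0$ is $\mathbf 0=(0,0,0)$, and subject to $a_2=1$ it is $\mathbf 1=(1,1,1)$. Moreover,

$$\phi(\mathbf 1)-\phi(\mathbf 0)=\lambda u+v-\kappa=\frac{\xi_2-\eta_1\xi_1-\eta_2\pm\frac12}{8K^2}\ne0.$$

So each game has a unique maximizer. The pair $(\xi,\eta)$ is incident if and only if the maximizer is $\mathbf 1$ in $\mathcal G^+(\xi,\eta)$ and $\mathbf 0$ in $\mathcal G^-(\xi,\eta)$.

*Heaviest trees.* Suppose that, under some rule, every stationary distribution in every one of these games gives probability less than $\delta$ to nonmaximizers.

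We may assume that all $p_i$ are strictly positive. To see this, mix each $p_i$ with the uniform distribution on $Z_i$, using weight $\rho$. As $\rho\to0$, every limit point of the resulting stationary distributions is stationary for the original rule. The family of games is finite, so the supposition persists for small $\rho$.

Let the weight of a rooted tree be the product of the transition probabilities on its edges. The Markov chain tree theorem [7, Chapter 6, Lemma 3.1] states that, in a finite irreducible chain, the stationary probability of $z$ is proportional to the total weight of the trees rooted at $z$. The root of any heaviest tree therefore has probability at least $1/\Theta=\delta$. Hence its action profile is the potential maximizer.

*Counting.* The functions $U_1$ and $U_3$ depend only on $\xi$, while $U_2$ depends only on $\eta$ and the sign. The weight of a tree $\mathcal T$ in $\mathcal G^\pm(\xi,\eta)$ thus factors as $f_{\mathcal T}(\xi)\,h^\pm_{\mathcal T}(\eta)$, with positive factors. So $\mathcal T$ is heaviest exactly when the following $\Theta$ inequalities hold:

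$$\frac{f_{\mathcal T'}(\xi)}{f_{\mathcal T}(\xi)}\le\frac{h^\pm_{\mathcal T}(\eta)}{h^\pm_{\mathcal T'}(\eta)}\qquad\text{for all rooted trees }\mathcal T'.$$

Take trees $\mathcal T^+$ and $\mathcal T^-$ whose roots have action profiles $\mathbf 1$ and $\mathbf 0$, respectively. Let $E(\mathcal T^+,\mathcal T^-)$ be the set of pairs $(\xi,\eta)$ such that $\mathcal T^\pm$ is heaviest in $\mathcal G^\pm(\xi,\eta)$ for both signs.

By the previous two steps, the union of these sets is exactly the set of incident pairs. There are at most $\Theta^2$ of them, and Lemma 5.1 applies to each with $d=2\Theta$. The resulting bound on the number $K^4$ of incident pairs contradicts (10). □

## 6 Conclusion

Payoff-based selection of potential maximizers does not require a common utility scale. When each player adjusts her temperature by her own realized gains, play becomes nearly reversible, and this yields selection in every finite weighted potential game. The cost is memory that grows as the noise vanishes, which no uncoupled rule can avoid.

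We have not shown that the condition $m>\Gamma$, the horizon $\overline\beta\omega^{-4}$, or the $O(1/\tau)$ bits of memory are optimal. Our analysis also assumes that payoffs are observed without error, and the case of noisy observations remains open.
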